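# When Does Subsequence Clustering of Gaussian Noise Produce Sine Waves?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Idé (2006) observed that $k$-means turns the sliding windows of white noise into sine waves when the window is as long as the series, and explained this by a spectral relaxation. We determine how far the explanation extends to the exact $k$-means optimum. For periodic Gaussian noise of length $n\to\infty$ with a continuous spectrum, window size $w=n$ and fixed $k\ge2$, the optimal centers are asymptotically sinusoidal if and only if $k\le3$. The positive half holds whenever $w/n$ tends to a positive constant. For $w=n$ we also characterize the explained variance to leading order. Sinusoids account for at most about $1/\log k$ of it when $k$ is large, although the eigenvectors of the relaxation are exact sinusoids.

## 1 Introduction

Subsequence time-series clustering (STSC) applies $k$-means to the sliding windows of a time series. Keogh, Lin and Truppel [5] found that the centers often look like sine waves, whatever the input.

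Idé [4] traced this effect to translational symmetry. He relaxed $k$-means to an eigenproblem and noted that, for periodic data and $w=n$, the eigenvectors are Fourier modes. His most striking test used white noise with $w=n=6000$ and $k=2$. The computed centers were sine waves, even though the data had no preferred frequency.

The step from eigenvectors back to cluster centers was heuristic. Fujimaki, Hirose and Nakata [3] continued the analysis in the frequency domain. The closest rigorous result we know is by Alexeev, Luo, Mixon and Zhang [1]. They prove that spectral clustering with $k=3$ gives nearly sinusoidal centers when the input is a sinusoid plus a small perturbation. For pure noise, Sen and Virág [8] and Onatski [7] found sharp asymptotics for the top singular value of the associated Toeplitz and circulant matrices. These results do not determine the optimal partition.

This paper treats the global optimum of $k$-means itself. We prove that the prediction of [4] for $w=n$ is correct for two and three clusters of Gaussian noise, and that it fails for every larger fixed number.

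Section 2 describes the difficulty and summarizes the results. Section 3 fixes the model. Section 4 studies a clustering problem on a torus, and Section 5 reduces STSC of noise to it. Section 6 deduces the shape of the centers. Section 7 concludes.

## 2 Sinusoid Effect without a Spectral Gap

The largest Fourier power of white noise is about $\log n$. So are the second largest and the hundredth largest. About $n^{\varepsilon}$ frequencies come within a factor $1-\varepsilon$ of the maximum, and a partition could draw on any number of them. There is therefore no dominant frequency around which to perturb.

We show that the useful frequencies behave like independent circles. Write $\operatorname{sinc}y=\sin(\pi y)/(\pi y)$. In our normalization, cutting one circle into $k$ equal arcs explains the variance

$$\sigma_k=2\operatorname{sinc}^2(1/k).$$

Let $G_k$ be the supremum of the variance that $k$ clusters explain on a product of circles; Eq. (5) gives the definition. For the noise model of Section 3, with fixed $k$ and $w/n\to c\in(0,1]$, we prove the following.

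- For $w=n$, the optimal explained variance is $(G_k+o(1))\log n$ (Theorem 3).
- $G_k=\sigma_k$ for $k=2,3$, whereas $G_k>\sigma_k$ for all $k\ge4$. Also $G_k\sim2\log k$ (Theorem 1).
- For $k=2,3$, the optimal centers approach sinusoids of one frequency, with phases $2\pi/k$ apart (Theorem 4).
- For $k\ge4$, the best sinusoidal fits capture at most a fraction $\sigma_k/(cG_k)+o(1)$ of the energy of the optimal centers (Theorem 5).

## 3 Preliminaries

### 3.1 Noise model

As in [4], time is periodic and is indexed by $\mathbb Z_n$. Put $e(y)=\exp(2\pi\mathrm iy)$, $\chi_q(t)=e(qt/n)$ and $L=\log n$. Fix a continuous, even, 1-periodic spectrum $f\ge0$ with $\max f=1$. The series is

$$x_t=\frac1{\sqrt n}\sum_{q\in\mathbb Z_n}X_q\chi_q(t),\qquad X_q=\sqrt{f(q/n)}\,W_q,$$

where $(W_q)$ is the unitary Fourier transform of $n$ independent standard real Gaussians. White noise is the case $f=1$.

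Let $\lambda_q=|X_q|^2$ be the power at $q$, and let $Q=\{q:0<q<n/2\}$. For $q\in Q$, the variables $|W_q|^2$ are independent exponentials of mean one, and $\lambda_q\le|W_q|^2$. The powers at $0$ and $n/2$ are bounded in probability.

Throughout, $k\ge2$ is fixed, $w\le n$ and $w/n\to c\in(0,1]$. Asymptotic estimates involving the noise hold on events of probability tending to one, uniformly over clusterings. The symbols $\mathbb E$ and $\mathbb P$ refer to a uniform $t\in\mathbb Z_n$ and to auxiliary variables, with the series held fixed.

### 3.2 Objective function in the Fourier representation

A clustering of the windows $(x_t,\dots,x_{t+w-1})$ is a map $J:\mathbb Z_n\to\{1,\dots,k\}$. Put $p_j=\mathbb P(J=j)$. Empty clusters are allowed and contribute zero to all sums. Define

$$M^{(j)}_l=\mathbb E[x_{t+l}\mid J=j],\qquad l\in\mathbb Z_n.$$

The center $m^{(j)}$ is the restriction of $M^{(j)}$ to $0\le l<w$. Minimizing the sum-of-squares error is equivalent to maximizing the *explained variance*

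$$V_w(J)=\sum_jp_j\|m^{(j)}\|^2.$$

For a complex random variable $\eta$, define $b(\eta)\in\mathbb C^k$ by

$$b(\eta)_j=\sqrt{2/p_j}\;\mathbb E[\eta\,1_{J=j}].\tag{1}$$

Write $b_q=b(\chi_q)$. Then

$$\sqrt{p_j}\,M_l^{(j)}=\frac1{\sqrt{2n}}\sum_{q\in\mathbb Z_n}X_qb_{q,j}\chi_q(l).\tag{2}$$

Parseval's identity gives $\sum_{q\in\mathbb Z_n}|b_q|^2\le2k$. Since $|b_0|^2=2$ and $b_{-q}=\overline{b_q}$, we obtain

$$\sum_{q\in Q}|b_q|^2\le k-1,\qquad V_n=\sum_{q\in Q}\lambda_q|b_q|^2+o(L).\tag{3}$$

We also use a standard rearrangement bound. If $0\le\psi\le1$ and $\int_0^1\psi=p$, then

$$\Big|\int_0^1\psi(\theta)e(\theta)\,d\theta\Big|\le\frac{\sin\pi p}{\pi}.\tag{4}$$

Indeed, after a rotation the left side is $\int\psi(\theta)\cos2\pi\theta\,d\theta$. This is largest when $\psi$ is the indicator of the arc of length $p$ around zero.

## 4 $k$-Means on a Torus

### 4.1 The limit problem

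Let $\xi_1,\dots,\xi_d$ be independent and uniform on the complex unit circle. A *label* is any random variable $J\in\{1,\dots,k\}$ on the same probability space. It may use extra randomness. With the notation (1), define

$$G_k=\sup_{d,J}\sum_{i=1}^d|b(\xi_i)|^2=\sup_{d,J}\,2\sum_jp_j\big|\mathbb E[\xi\mid J=j]\big|^2.\tag{5}$$

This is a weighted torus analogue of the Gaussian partition problem of Khot and Naor [6]. The sequence $G_k$ is nondecreasing. Equal arcs of one circle give $G_k\ge\sigma_k$.

### 4.2 An inequality on the simplex

Put $\gamma=\pi\sqrt3/2$ and $T(y)=\gamma y-\sin^2\pi y$. We show that, for $k=2,3$ and every probability vector $(y_1,\dots,y_k)$,

$$\sum_j\sqrt{T(y_j)}\ge k\sqrt{T(1/k)},\quad\text{with equality only if all }y_j=1/k.\tag{6}$$

Let $\beta=\sqrt{T(1/2)}=\sqrt{\gamma/2-1}$ and $\nu=\gamma/(2\beta)<2.27$. We need four facts.

1. $T\ge0$ on $[0,1]$, and its unique minimum on $[1/12,1]$ is at $1/3$. Indeed, $T'$ is negative only on $(1/6,1/3)$, while $T(0)=0$ and $T(1/12)>0.159>T(1/3)>0$.
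2. On $[1/12,11/12]$ we have $\sqrt{T(y)}\ge\beta+\nu(y-1/2)$, strictly unless $y=1/2$. Indeed, $T(1/2+u)-(\beta+\nu u)^2=\sin^2\pi u-\nu^2u^2$, and concavity gives $|\sin\pi u|\ge2.31|u|$ for $|u|\le5/12$.
3. On $[0,1/12]$ we have $T(y)\ge(12\gamma-\pi^2)y^2\ge\nu^2y^2$.
4. On $[5/6,1]$ we have $T(y)\ge T(5/6)>2>4\beta^2$.

For $k=2$, use fact 2 if both coordinates are at least $1/12$, and fact 4 otherwise.

For $k=3$, order the coordinates as $y_1\ge y_2\ge y_3$. If $y_3\ge1/12$, use fact 1. If $y_2<1/12$, fact 4 makes the sum larger than $2\beta$. In the remaining case, facts 2 and 3 make it at least

$$2\beta+\nu(y_1+y_2-1)+\nu y_3=2\beta.$$

Finally, $4\beta^2=2\gamma-4>3\gamma-27/4=9T(1/3)$, because $\gamma<11/4$. This proves (6).

### 4.3 Two and three clusters

Let $k\in\{2,3\}$. We prove $G_k\le\sigma_k$ in a slightly stronger form, which is needed for $w<n$.

Let $\zeta$ be uniform on the $n$th roots of unity and independent of $\xi$. For $0\le D<n/2$, the variables $\eta=\zeta^h\xi_i$ with $|h|\le D$ and $i\le d$ are orthonormal. Let $J$ be a label. We may assume that all $p_j>0$, since $0=\sigma_1<\sigma_2<\sigma_3$ and a constant label has value zero.

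We average over the simultaneous rotation of all the $\xi_i$. Put $\psi_j(\zeta,\xi)=\mathbb P(J=j\mid\zeta,\xi)$ and

$$P_j=\int_0^1\psi_j(\zeta,e(\theta)\xi)\,d\theta,\qquad v_j=\int_0^1\psi_j(\zeta,e(\theta)\xi)\,e(-\theta)\,d\theta.$$

Then $\sum_jP_j=1$. Rotation invariance gives $\mathbb EP_j=p_j$ and $\mathbb E[\eta\bar v_j]=\mathbb E[\eta1_{J=j}]$. Apply in turn Bessel's inequality, (4), Cauchy–Schwarz and (6):

$$\begin{aligned}
\sum_{i,h}|b(\zeta^h\xi_i)|^2&\le\sum_j\frac{2\,\mathbb E|v_j|^2}{p_j}\le\frac2{\pi^2}\sum_j\frac{\mathbb E\sin^2\pi P_j}{p_j}\\
&=\frac2{\pi^2}\Big(k\gamma-\mathbb E\sum_j\frac{T(P_j)}{p_j}\Big)\\
&\le\frac2{\pi^2}\Big(k\gamma-\mathbb E\Big[\sum_j\sqrt{T(P_j)}\Big]^2\Big)\le\sigma_k.
\end{aligned}\tag{7}$$

We next identify the near-optimal labels. Take $D=0$ and a sequence of labels, in arbitrary dimensions, whose values tend to $\sigma_k$. Every inequality in (7) becomes asymptotically tight. By uniqueness in (6) and compactness of the simplex, $P_j\to1/k$ in probability. Hence $p_j\to1/k$.

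Let $Z_j=\sum_iz_{ij}\xi_i$ be the projection of $v_j$ on the span of the $\xi_i$, so that $\bar z_{ij}=\mathbb E[\xi_i1_{J=j}]$. Tightness of the first two inequalities gives $|Z_j|\to\rho:=\sin(\pi/k)/\pi$ in probability. Khinchin's inequality bounds the eighth moments of $Z_j$, so

$$\Big(\sum_i|z_{ij}|^2\Big)^2-\sum_i|z_{ij}|^4=\operatorname{Var}(|Z_j|^2)\longrightarrow0.$$

Thus, for each $j$, one index $i_j$ carries all but $o(1)$ of the mass $\sum_i|z_{ij}|^2=\rho^2+o(1)$.

Now $\sum_jz_{ij}=0$ for every $i$, so eventually no index occurs exactly once among $i_1,\dots,i_k$. As $k\le3$, these indices all equal one index $i$. Two or three complex numbers with equal modulus and zero sum are equally spaced on a circle. Therefore, after renaming the clusters and for some phase $\phi$,

$$p_j=\frac1k+o(1),\qquad b(\xi_i)_j=\sqrt{\sigma_k/k}\;e(\phi+j/k)+o(1).\tag{8}$$

### 4.4 Four or more clusters

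Two circles beat one as soon as $k=4$. Let $u,v$ be a basis of a lattice that contains $\mathbb Z^2$ with index $k$. Translates of its fundamental parallelogram cut $\mathbb R^2/\mathbb Z^2$ into $k$ equal cells. On each cell, the mean of $e(\theta_i)$ has modulus $|\operatorname{sinc}u_i\operatorname{sinc}v_i|$. Hence

$$G_k\ge2\sum_{i=1}^2\operatorname{sinc}^2u_i\,\operatorname{sinc}^2v_i.$$

The basis $(\frac14,\frac12),(-\frac14,\frac12)$ gives

$$G_4\ge\frac{160}{\pi^4}>\frac{16}{\pi^2}=\sigma_4.$$

The basis $(\frac15,\frac25),(\frac25,-\frac15)$, together with $\sin\frac\pi5\sin\frac{2\pi}5=\frac{\sqrt5}4$, gives

$$G_k\ge G_5\ge\frac{3125}{16\pi^4}>2>\sigma_k\qquad(k\ge5).$$

The growth in $k$ follows from standard subgaussian estimates. For a unit vector $u\in\mathbb C^d$, the variable $Y=\sqrt2\operatorname{Re}\langle u,\xi\rangle$ satisfies $\mathbb E\exp(yY)\le\exp(y^2/2)$. Jensen's inequality gives $\mathbb E[Y\mid J=j]\le\sqrt{2\log(1/p_j)}$. Hence every label has value at most $2\sum_jp_j\log(1/p_j)\le2\log k$.

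Conversely, form $Y_1,\dots,Y_k$ from constant unit vectors on $k$ disjoint blocks of equal size, and let $J$ select the largest. Its value is at least $(\mathbb E\max_jY_j)^2$. As the blocks grow, $\mathbb E\max_jY_j$ tends to the expected maximum of $k$ independent standard Gaussians. That maximum is asymptotic to $\sqrt{2\log k}$.

We have proved the following.

**Theorem 1.** *We have $G_2=\sigma_2=8/\pi^2$ and $G_3=\sigma_3=27/(2\pi^2)$, and in these two cases asymptotically optimal labels satisfy (8). For every $k\ge4$, $G_k>\sigma_k$. As $k\to\infty$, $G_k\sim2\log k$.*

## 5 Reduction from Noise to the Torus

We must bound $\sum_q\lambda_q|a_q|^2$ for coefficients $a_q$ chosen after seeing the noise. We select a set of frequencies that behave independently, and show that all the others lie in short lists determined by the selected ones. Each selected frequency can then account for power about $L$, and each other frequency only for $O(\log L)$.

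The maximal selection is modeled on the proof of Chang's lemma [2]. We replace its dissociativity condition by a one-step test of Lindeberg type, which preserves the constant.

### 5.1 Selecting the frequencies

Fix $r$ and $A$, on which constants may depend. Consider families $(a_q)_{q\in Q}$ in $\mathbb C^r$ with $\sum|a_q|^2\le A$. This subsection does not use the noise.

First round the coefficients. Replace $a_q$ by zero if $|a_q|<1/n$. Otherwise replace it by a point within distance $|a_q|/L$, chosen from a fixed alphabet of nonzero vectors

$$\alpha_1,\dots,\alpha_R,\qquad|\alpha_1|\ge\dots\ge|\alpha_R|.$$

Covering $O(L)$ dyadic shells shows that we can take $R=L^{O(1)}$ and $|\alpha_1|=O(1)$. The family moves by $O(1/L)$ in $\ell^2$. We work with the rounded family until the end of Section 5.2.

Identify $\mathbb C^{1+r}$ with $\mathbb R^{2+2r}$, and embed $\mathbb C^r$ as its last coordinates. Let $U$ be the grid of mesh $1/L$ in $[-L,L]^{2+2r}$. For a function $F:\mathbb Z_n\to\mathbb C^{1+r}$, a letter $\alpha$ and $u\in U$, put

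$$\Delta_u(q)=\mathbb E\,\mathrm e^{\mathrm iu\cdot(F+\bar\alpha\chi_q)}-\mathbb E\,\mathrm e^{\mathrm iu\cdot F}\;\mathbb E\,\mathrm e^{\mathrm iu\cdot(\bar\alpha\xi_1)}.$$

Let $B(F,\alpha)$ be the list of $q\in Q$ for which $|\Delta_u(q)|>|\alpha|^2/L$ for some $u\in U$.

To bound this list, expand $\exp(\mathrm iu\cdot(\bar\alpha e(\theta)))=\sum_hc_he(h\theta)$. Its second derivative is $O(L^2|\alpha|)$, so $c_h=O(L^2|\alpha|/h^2)$ for $h\ne0$. Moreover,

$$\Delta_u(q)=\sum_{h\ne0}c_h\,\mathbb E[\mathrm e^{\mathrm iu\cdot F}\chi_{hq}].$$

The map $q\mapsto hq$ is at most $|h|$-to-one on $\mathbb Z_n$. By Parseval, the last expectation therefore has $\ell^2(Q)$ norm at most $\sqrt{|h|}$. Summing over $h$ gives $\|\Delta_u\|_{\ell^2(Q)}=O(L^2|\alpha|)$. Since $|U|=L^{O(1)}$,

$$|B(F,\alpha)|\le L^{O(1)}/|\alpha|^2.\tag{9}$$

Now start from $F=(\chi_1,0)$ and run stages $s=1,\dots,R$. In stage $s$, as long as some unselected $q$ has $a_q=\alpha_s$ and $q\notin B(F,\alpha_s)$, select the least such $q$ and add $\bar\alpha_s\chi_q$ to $F$. Let $F_s$ be the function at the end of the stage. Then

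$$\text{every unselected }q\text{ with }a_q=\alpha_s\text{ lies in }B(F_s,\alpha_s).\tag{10}$$

Let $N$ be the final selected set. With $\zeta$ and $\xi$ as in Section 4.3, compare

$$F=\Big(\chi_1,\sum_{q\in N}\bar a_q\chi_q\Big)\quad\text{and}\quad F'=\Big(\zeta,\sum_{q\in N}\bar a_q\xi_q\Big).\tag{11}$$

Telescoping over the selection steps shows that their characteristic functions differ by $O(1/L)$ on $U$. Orthogonality gives $\mathbb E|F|^2=\mathbb E|F'|^2=O(1)$, and independence gives $\mathbb E|F'|^4=O(1)$.

We claim that the quadratic Wasserstein distance between the laws of $F$ and $F'$ tends to zero, uniformly in the family. Convergence in this distance is equivalent to weak convergence together with convergence of second moments [9, Theorem 6.9].

Take any sequence of families with $n\to\infty$, and pass to a subsequence on which both laws converge weakly. The characteristic functions are uniformly Lipschitz and the grids become dense, so the two limits agree. The fourth-moment bound makes $\mathbb E|F'|^2$ converge to the second moment of the limit. The same then holds for $\mathbb E|F|^2$. This proves the claim.

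### 5.2 Bounding the powers

The *record* at stage $s$ consists of $s$ and the pairs $(q,a_q)$ selected up to the end of that stage. There are at most $(nR)^m$ records with a given $s$ and with $m$ pairs.

A record determines $F_1,\dots,F_s$. Let $\Lambda$ be the union of its selected frequencies and the lists $B(F_i,\alpha_i)$ for $i\le s$. By (10), $\Lambda$ contains every $q$ with $a_q\in\{\alpha_1,\dots,\alpha_s\}$. By (9), there is a constant $C$ such that every record that can arise satisfies

$$|\Lambda|\le L^C/|\alpha_s|^2.$$

The collection of possible records, and their sets $\Lambda$, do not depend on the noise.

Put $\kappa=1-1/L$, $\tau=\log(RL^{C+1})$ and $Y_q=(\lambda_q-\tau)_+$. The mean of $\exp(\kappa Y_q)$ over the noise is at most $1+L\mathrm e^{-\tau}$. By independence and Markov's inequality, for a fixed record the bound

$$\kappa\sum_{q\in\Lambda}Y_q\le\frac1{R|\alpha_s|^2}+m\log(2nR)+\log(RL)\tag{12}$$

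fails with probability at most $(2nR)^{-m}/(RL)$. Summing over all records shows that (12) holds for all of them with probability at least $1-2/L$.

On this event, take any rounded family. At stage $s$, restrict the sum in (12) to those $q$ whose letters have index at most $s$. Multiply by $|\alpha_s|^2-|\alpha_{s+1}|^2$, where $\alpha_{R+1}=0$, and sum over $s$. This gives

$$\kappa\sum_{q\in Q}Y_q|a_q|^2\le1+\log(2nR)\sum_{q\in N}|a_q|^2+|\alpha_1|^2\log(RL).$$

Since $\lambda_q\le Y_q+\tau$, we conclude that

$$\sum_{q\in Q}\lambda_q|a_q|^2\le L\sum_{q\in N}|a_q|^2+O(\log L).\tag{13}$$

Finally, undo the rounding. With probability tending to one, $\max_q\lambda_q\le2L$, so both sides of (13) change by $O(1)$. The vectors in (11) change by $O(1/L)$ in root mean square. We arrive at the main tool of the paper.

**Theorem 2.** *Fix $r$ and $A$. There is a sequence $\delta_n\to0$ such that the following holds with probability tending to one. Every family $(a_q)_{q\in Q}$ in $\mathbb C^r$ with $\sum|a_q|^2\le A$ has a subset $N\subseteq Q$ for which (13) holds and the two laws in (11) are within quadratic Wasserstein distance $\delta_n$.*

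### 5.3 The optimal value

Fix $D\ge0$ and a clustering $J$. Apply Theorem 2 to a family $a_q=(a_{q,h})_{|h|\le D}$ with $a_{q,h}\in\mathbb C^k$. Couple $F$ and $F'$ so that $\|F-F'\|_2\le\delta_n$. Then draw $t$ conditionally on $F$, and $(\zeta,\xi)$ conditionally on $F'$. In this way $J(t)$ becomes a label for the torus problem, with the same $p_j$.

Put $b'_{q,h}=b(\zeta^h\xi_q)$ for $q\in N$. We claim that

$$\sum_{q\in N}\sum_{|h|\le D}\langle a_{q,h},\,b_{q+h}-b'_{q,h}\rangle=o(1).\tag{14}$$

The contribution of one pair $(h,j)$ is

$$\sqrt{2/p_j}\;\mathbb E\big[(\chi_hF_{h,j}-\zeta^hF'_{h,j})1_{J=j}\big].$$

By Cauchy–Schwarz and Hölder, its modulus is at most

$$\sqrt2\,\big(\|F-F'\|_2+\|\chi_1^h-\zeta^h\|_4\|F'\|_4\big)=O(\sqrt{\delta_n}).$$

This proves (14), however small the clusters are.

Now choose $a_{q,h}=b_{q+h}$. With all norms taken over $q\in N$, (14) gives

$$\|a\|^2+\|a-b'\|^2=\|b'\|^2+o(1).\tag{15}$$

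For $D=0$ we have $\|b'\|^2\le G_k$. Thus (3), (13) and (15) yield $V_n\le(G_k+o(1))L$. For $k=2,3$ and any fixed $D$, we may use (7) instead and obtain

$$\sum_{q\in Q}\lambda_q\sum_{|h|\le D}|b_{q+h}|^2\le(\sigma_k+o(1))L.\tag{16}$$

For the matching lower bound, fix $\varepsilon>0$ and a torus label in some dimension $d$ with value above $G_k-\varepsilon$. Let $\mu_j\in\mathbb C^d$ be its conditional means, and put

$$\Phi(z)=\max_j\big(2\operatorname{Re}\langle\mu_j,z\rangle-|\mu_j|^2\big).$$

Then $2\,\mathbb E\Phi(\xi)\ge G_k-\varepsilon$.

A positive proportion of the $q\in Q$ satisfy $f(q/n)\ge1-\varepsilon$. Among these, let $q_1,\dots,q_d$ have the largest $|W_q|^2$. Each has power at least $(1-\varepsilon-o(1))L$.

The $q_i$ form a uniformly random tuple of distinct elements of this set. For a fixed nonzero $h\in\mathbb Z^d$, the relation $\sum h_iq_i\equiv0\pmod n$ therefore has probability $O(1/n)$. Put $z(t)=(\chi_{q_i}(t))_{i\le d}$. Uniform approximation by trigonometric polynomials gives $\mathbb E\Phi(z(t))\to\mathbb E\Phi(\xi)$ in probability.

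Assign each $t$ to an index that attains $\Phi(z(t))$. Since $|z|^2\ge2\operatorname{Re}\langle\mu,z\rangle-|\mu|^2$, this clustering satisfies $\sum_i|b_{q_i}|^2\ge2\,\mathbb E\Phi(z(t))$. Insert this in (3) and let $\varepsilon\to0$.

**Theorem 3.** *For the Gaussian noise of Section 3.1, $w=n$ and fixed $k$, we have $\max_JV_n(J)/\log n\to G_k$ in probability.*

The relaxation in [4] takes the $k$ largest eigenvalues and has value $(k+o(1))\log n$. It therefore overestimates the optimum by the factor $k/G_k\sim k/(2\log k)$.

## 6 Shape of the Cluster Centers

### 6.1 Two and three clusters: the $w=n$ case

Let $k\in\{2,3\}$, and let $J$ be any clustering with

$$V_n(J)\ge(\sigma_k-o(1))L.\tag{17}$$

Take $D=0$ and $a_q=b_q$ in Section 5.3. By (13), (15) and Theorem 1, we have $\|b'\|^2\to\sigma_k$ and $\|a-b'\|\to0$. So (8) supplies a frequency $q_*\in Q$ such that

$$p_j=\frac1k+o(1),\qquad b_{q_*,j}=\sqrt{\sigma_k/k}\;e(\phi+j/k)+o(1).\tag{18}$$

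It remains to show that the other frequencies contribute little to the centers. Apply Theorem 2 again, now with

$$a_{q_*}=b_{q_*},\qquad a_q=\sqrt2\,b_q\quad(q\ne q_*).$$

Let $N$ be the new selected set, and put $z=\sum_{q\in N\setminus\{q_*\}}|b_q|^2$.

If $q_*\notin N$, then (3) and (18) give

$$\sum_{q\in N}|a_q|^2=2z\le2(k-1-\sigma_k)+o(1)\le\sigma_k+o(1).$$

Here we used $3\sigma_k>2(k-1)$, which holds for $k=2,3$.

If $q_*\in N$, then (14), Cauchy–Schwarz and Theorem 1 give

$$\sigma_k+\sqrt2\,z\le\sqrt{\sigma_k(\sigma_k+2z)}+o(1)\le\sigma_k+z+o(1).$$

Hence $z=o(1)$.

In both cases, (13) yields $\sum_Q\lambda_q|a_q|^2\le(\sigma_k+o(1))L$. Subtracting (17), and then using (18), we obtain

$$\sum_{q\in Q\setminus\{q_*\}}\lambda_q|b_q|^2=o(L),\qquad\lambda_{q_*}=(1+o(1))L.$$

By (2) and (18), it follows that $\|M^{(j)}-y^{(j)}\|^2=o(L)$, where for a common phase $\varphi$

$$y^{(j)}_l=\sqrt{\frac{2\sigma_kL}{n}}\,\cos\Big(\frac{2\pi q_*l}{n}+\varphi+\frac{2\pi j}{k}\Big).\tag{19}$$

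### 6.2 Two and three clusters: the $w<n$ case

We show that an optimal clustering for window size $w$ also satisfies (17). Translating a clustering translates each $M^{(j)}$. Averaging over the $n$ translations gives, for every $k$,

$$\max_JV_w(J)\ge\frac wn\max_JV_n(J)=(cG_k+o(1))L.\tag{20}$$

Let $k\in\{2,3\}$. If $c=1$, then (17) follows from (20) and $V_w\le V_n$.

For $c<1$ we use the majorant device familiar from the large sieve. Fix a small $\varepsilon>0$. Choose a nonnegative trigonometric polynomial $K$, of degree $D$, with $K\ge1$ on $[0,c+\varepsilon]$ and $\int_0^1K\le c+2\varepsilon$. Put $c'=\sin(\pi c)/\pi<c$. Comparison with $1_{[0,c]}$ in $L^1$ gives

$$\hat K(0)\le c+2\varepsilon,\qquad|\hat K(h)|\le c'+2\varepsilon\quad(h\ne0).$$

For large $n$, we have $V_w\le\sum_j\sum_{l\in\mathbb Z_n}K(l/n)p_j|M_l^{(j)}|^2$. Expand this by (2), and use

$$2\,|X_qb_{q,j}X_{q+h}b_{q+h,j}|\le\lambda_q|b_{q+h,j}|^2+\lambda_{q+h}|b_{q,j}|^2.$$

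Pairing $q$ with $-q$ and applying (16), we find

$$\begin{aligned}
V_w&\le\sum_{q\in Q}\lambda_q\sum_{|h|\le D}|\hat K(h)|\,|b_{q+h}|^2+o(L)\\
&\le(c-c')V_n+(c'+2\varepsilon)\sigma_kL+o(L).
\end{aligned}$$

Compare this with (20) and let $\varepsilon\to0$. Since $c>c'$, every maximizer of $V_w$ satisfies (17). Its centers are therefore close to the restrictions of (19).

All powers within distance $\sqrt n$ of $0$ or $n/2$ are at most $0.6L$, with probability tending to one. So $q_*$ avoids these ranges, and the restriction of $y^{(j)}$ has squared norm $(c\sigma_k+o(1))L$. This completes the positive result.

**Theorem 4.** *Consider the Gaussian noise of Section 3.1, with $k\in\{2,3\}$ and $w/n\to c\in(0,1]$. With probability tending to one, every globally optimal clustering satisfies*

$$p_j=\frac1k+o(1),\qquad V_w=(c\sigma_k+o(1))\log n,\qquad\frac{\|m^{(j)}-y^{(j)}\|}{\|m^{(j)}\|}=o(1)$$

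*after renaming the clusters. Here $y^{(j)}$ is the sinusoid (19) on $0\le l<w$, and the common frequency $q_*$ has power $(1+o(1))\log n$.*

Let $\mathsf H$ be the $w\times n$ matrix of windows. A sign vector $\epsilon$ defines two clusters with $\mathsf H\epsilon/n=p_1m^{(1)}-p_2m^{(2)}$, and the squared norm of this vector is at most $V_w$. Theorem 4 shows that equality is approached at the optimum. Thus

$$\max_{\epsilon\in\{\pm1\}^n}\|\mathsf H\epsilon\|^2=\Big(\frac8{\pi^2}+o(1)\Big)nw\log n.$$

For white noise, Onatski's estimate $\|\mathsf H\|^2=(1+o(1))w\log n$ [7, Theorem 2] gives the upper bound with constant $1$.

### 6.3 Four or more clusters

Let $k\ge4$. We measure the sinusoidal energy of the centers by

$$S=\sum_jp_j\sup_y\langle y,m^{(j)}\rangle^2,$$

where $y$ ranges over unit vectors $(A\cos(\omega l+\varphi))_{0\le l<w}$. Each center may choose its own real frequency and phase. Thus $V_w-S$ is the weighted squared error of the best sinusoidal fits. We show that every clustering has $S\le(\sigma_k+o(1))L$.

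First, such a vector $y$, padded with zeros, is localized in frequency. We may take $0\le\omega\le\pi$. We claim that $y_l=\operatorname{Re}(Y_l\mathrm e^{\mathrm i\omega'l})$ for some real $\omega'$, where $Y$ vanishes outside the window and has total variation $O(w^{-1/2})$.

- If $\sin\omega\ge2/w$, summing a geometric series gives $A^2\le4/w$. Take $\omega'=\omega$ and $Y$ constant on the window.
- If $\omega<\pi/w$, expand $y$ in the orthogonal pair $\cos\omega(l-l_0)$ and $\sin\omega(l-l_0)$, where $l_0=(w-1)/2$. Each has at most two monotone pieces, and each is at least half its maximum modulus on a fixed fraction of the window. So we may take $Y=y$ and $\omega'=0$.
- Otherwise $\pi-\omega<\pi/w$. Apply the previous case to $(-1)^ly_l$ and take $\omega'=\pi$.

By summation by parts, the unitary Fourier coefficients of $y$ at distance $h$ from $\pm n\omega'/2\pi$ are $O(1/h)$. Put $D=\lceil\sqrt L\rceil$. There is then an interval $I\subset\mathbb Z_n$ of length $D$ such that $y$ has energy $O(1/D)$ outside $I\cup(-I)$. By (2) and $V_n=O(L)$,

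$$\sqrt{p_j}\,|\langle y,m^{(j)}\rangle|\le\Big(\sum_{q\in I}\lambda_q|b_{q,j}|^2\Big)^{1/2}+o(\sqrt L).\tag{21}$$

Call $q$ *exceptional* if its order in $\mathbb Z_n$ is at most $L$, or if it lies within distance $L$ of $0$ or $n/2$. There are $O(L^2)$ such frequencies, so their powers are all $O(\log L)$. They contribute $o(L)$ to the sum in (21).

The other frequencies in $I$ have independent powers. As in [7, 8], their total is at most $(1+o(1))L$ for all intervals at once. Indeed, Markov's inequality with exponent $\kappa'=1-L^{-1/4}$ shows that the total exceeds $(L+D\log L)/\kappa'$ with probability at most $L^{-3D/4}/n$.

For a nonexceptional $q$, the variable $\chi_q(t)$ can be coupled to a uniform point of the circle within distance $\pi/L$. So (4) gives

$$|b_{q,j}|^2\le2g(p_j)+O(1/L),\qquad g(p)=p\operatorname{sinc}^2p.$$

Consequently $S\le2L\sum_jg(p_j)+o(L)$.

The formula $g(p)=\pi^{-1}\int_0^1\sin(2\pi pu)\,du$ shows that $g$ is concave on $[0,1/2]$. Also $g(1/4)=g(1/2)=2/\pi^2$, and $g\le2/\pi^2$ on $[1/2,1]$. For $k\ge4$, the tangent at $1/k$ therefore has nonnegative slope and lies above $g$ on all of $[0,1]$. Hence $2\sum_jg(p_j)\le2kg(1/k)=\sigma_k$, as required.

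Combining this bound with (20) and Theorem 1 gives the negative result.

**Theorem 5.** *Consider the Gaussian noise of Section 3.1, with fixed $k\ge4$ and $w/n\to c\in(0,1]$. With probability tending to one, every globally optimal clustering satisfies*

$$\frac S{V_w}\le\frac{\sigma_k}{c\,G_k}+o(1).$$

*If $c>\sigma_k/G_k$, and in particular if $w=n$, at least one center therefore stays a fixed relative distance from every sinusoid. As $k\to\infty$, the constant $\sigma_k/(cG_k)$ is asymptotic to $1/(c\log k)$.*

## 7 Concluding Remarks

Translational symmetry makes the eigenvectors sinusoidal. Whether the optimal centers follow them depends on a second question: is it better to cut one circle into arcs, or to partition a product of circles? For Gaussian noise with $w=n$, one circle wins exactly when $k\le3$. The experiments in [4] used $k=2$ and $k=3$, so they could not have shown this boundary.

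Our results concern global optima under the periodic boundary condition, and we have not given convergence rates. We have not determined $G_k$ for $k\ge4$, or the shape of the centers when $k\ge4$ and $c\le\sigma_k/G_k$. Theorem 4 shows that the selected frequency has asymptotically maximal power. It does not decide how often that frequency is exactly the highest peak, as it was in the experiment of [4].
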